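# A Direct Proof of the Two-view Feature Generation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Zhang (2007) showed that when two views are independent given the label, least squares prediction of one view from the other recovers the span of the class probabilities, under linearity and rank conditions. We prove their theorem in full from one chain of three equalities for the loss, followed by their dimension count. The proof needs no preliminary lemma, regression function of the auxiliary target, orthogonal projection, or covariance matrix. An example shows that the central identity of the original proof has been removed: that identity can fail while our three equalities hold.

## 1. Introduction

When labels are scarce, a learner can make up prediction problems by hiding one part of each input and guessing it from the rest. Theorem 1 of (Ando & Zhang, 2007) explains why this can help. In the two-view model of co-training (Blum & Mitchell, 1998) with $K$ classes, the solutions of such problems span at most $K$ dimensions. When they span exactly $K$, they express the class probabilities linearly.

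The earlier arguments known to us are of two kinds. The first kind computes the regression function of the auxiliary target as a mixture over the classes, and then invokes the optimality of regression functions under squared loss. This is the original proof, and the shortest we know. It reappears in (Lee et al., 2021, Lemma 3.1) and, under conditional mean independence, in (Du & Xiang, 2024). The second kind proves related statements by factoring a cross-covariance matrix through a hidden state and applying canonical correlation analysis (Foster et al., 2008; Lu & Foster, 2012).

This paper works with the loss alone. We take the candidate solution of Ando and Zhang and check directly that every change to it increases the loss. The cancellation behind this check is a scalar form of the covariance factorization of Foster et al., and splitting a target into its class mean and a residual also appears in (Du & Xiang, 2024). Our contribution is to observe that this one cancellation makes the intermediate results of both approaches unnecessary. The original proof is already short, so the saving is modest. Section 4 says exactly what it is.

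## 2. Auxiliary Problems and the Two-view Model

We use the setting of (Ando & Zhang, 2007). An example consists of two views $z_1, z_2$ and a label $y$ in a set $\mathcal{Y}$ of size $K$. The views are independent within each class:

$$P(z_1,z_2|y)=P(z_1|y)\,P(z_2|y). \tag{1}$$

The second view is represented by a vector $\mathbf{z}_2$ in a real Hilbert space $\mathcal{H}_2$, possibly of infinite dimension, with inner product written $\mathbf{w}^T\mathbf{z}_2$. The class probabilities are linear in this vector. That is, there are $\vec\beta_2(c)\in\mathcal{H}_2$ such that

$$P(y=c\,|\,z_2)=\vec\beta_2(c)^T\mathbf{z}_2\quad\text{for all } c\in\mathcal{Y}\text{ and all } z_2. \tag{2}$$

As in footnote 2 of that paper, weight vectors are determined by their predictions:

$$\mathbf{u}^T\mathbf{z}_2=0\text{ almost surely}\quad\Longrightarrow\quad\mathbf{u}=0. \tag{3}$$

The *auxiliary problems* are given by $m$ functions $t^\ell=t^\ell(z_1)$ with values in $\{0,1\}$. Problem $\ell$ is to minimize

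$$L_\ell(\mathbf{w})=\mathbf{E}\,(\mathbf{w}^T\mathbf{z}_2-t^\ell)^2$$

over $\mathcal{H}_2$, which requires no labels. We write $a_\ell(c)=\mathbf{E}[t^\ell\,|\,y=c]$ for the mean of the target in class $c$, and set $a_\ell(c)=0$ if that class has probability zero.

## 3. Recovering the Linear Subspace

### 3.1. Exact Model

**Theorem 1 (Ando & Zhang, 2007)** *Assume (1)–(3), and let $B_2=\mathrm{span}\{\vec\beta_2(c):c\in\mathcal{Y}\}$. Each $L_\ell$ has a unique minimizer $\mathbf{w}_\ell$, and $\mathbf{w}_\ell\in B_2$. Hence $W=\mathrm{span}\{\mathbf{w}_1,\dots,\mathbf{w}_m\}$ has dimension at most $K$.*

*If $\dim W=K$ and $\mathbf{v}_1,\dots,\mathbf{v}_K$ is any basis of $W$, then there are numbers $\gamma_k(c)$ such that $P(y=c\,|\,z_2)=\sum_{k=1}^K\gamma_k(c)\,\mathbf{v}_k^T\mathbf{z}_2$ for all $c$ and all $z_2$.*

**Proof** Fix $\ell$ and omit it from the notation. Let $\mathbf{b}=\sum_c a(c)\vec\beta_2(c)$ and $g=\mathbf{b}^T\mathbf{z}_2$, so that $g=\mathbf{E}[a(y)\,|\,z_2]$ by (2). Take any $\mathbf{u}\in\mathcal{H}_2$ with $L(\mathbf{b}+\mathbf{u})<\infty$. Then $h=\mathbf{u}^T\mathbf{z}_2$ is square integrable, since $g$ and $t$ are bounded, and

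$$
\begin{aligned}
L(\mathbf{b}+\mathbf{u})-L(\mathbf{b})
&=\mathbf{E}h^2+2\,\mathbf{E}\big[h\,(g-t)\big]\\
&=\mathbf{E}h^2+2\,\mathbf{E}\big[h\,(a(y)-t)\big]\\
&=\mathbf{E}h^2 .
\end{aligned}
\tag{4}
$$

The first equality expands the square. The second holds because $h$ is a function of $z_2$. The third holds because, within each class, $a(y)-t$ has mean zero and is independent of $h$ by (1). By (3), $\mathbf{E}h^2>0$ unless $\mathbf{u}=0$, so $\mathbf{b}\in B_2$ is the unique minimizer.

Thus $W\subseteq B_2$, and $\dim B_2\le K$. If $\dim W=K$, the two spaces coincide, so $\vec\beta_2(c)=\sum_k\gamma_k(c)\mathbf{v}_k$ for some $\gamma_k(c)$. Substituting this in (2) gives the last claim. ■

No moment assumption on $\mathbf{z}_2$ was needed. The final representation holds at every $z_2$, because it comes from an identity between weight vectors. Nothing in the rest of the paper is needed for Theorem 1.

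### 3.2. Approximate Model

Linearity enters (4) only in the second equality, and independence only in the third. The same computation therefore measures the cost of violating either. Ando and Zhang mention a perturbation analysis without giving it. Lee et al. (2021) give finite-sample bounds in terms of a partial covariance given the label, and the quantity $\delta$ below is of that type. Write $\|\mathbf{u}\|_P=(\mathbf{E}(\mathbf{u}^T\mathbf{z}_2)^2)^{1/2}$, and keep the notation of the proof.

**Proposition 1** *In place of (1) and (2), assume that*

$$\big|\mathbf{E}[\mathbf{u}^T\mathbf{z}_2\,(t-a(y))]\big|\le\delta\|\mathbf{u}\|_P\quad\text{whenever }\|\mathbf{u}\|_P<\infty,$$

*and that $|P(y=c\,|\,z_2)-\vec\beta_2(c)^T\mathbf{z}_2|\le\epsilon$ for all $c$ and $z_2$, where $\delta,\epsilon\ge0$. If $L(\mathbf{w})\le\inf L+\eta$, then*

$$\|\mathbf{w}-\mathbf{b}\|_P\le 2(\delta+K\epsilon)+\sqrt{\eta}.$$

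**Proof** Since $0\le a(c)\le1$, the function $g$ is within $K\epsilon$ of $\mathbf{E}[a(y)\,|\,z_2]$. In particular it is bounded, so $r=\|\mathbf{w}-\mathbf{b}\|_P$ is finite. Take $\mathbf{u}=\mathbf{w}-\mathbf{b}$ in (4). The second equality now has error at most $2K\epsilon\,\mathbf{E}|h|\le2K\epsilon r$, and the third has error at most $2\delta r$. With $\kappa=\delta+K\epsilon$, we get $r^2-2\kappa r\le L(\mathbf{w})-L(\mathbf{b})\le\eta$. Hence $r\le\kappa+\sqrt{\kappa^2+\eta}\le2\kappa+\sqrt\eta$. ■

## 4. Comparison

### 4.1. Earlier Methods

**Regression functions** The original proof rests on three intermediate facts.

1. Assumption (1) implies the Markov property $P(t=1\,|\,y,z_2)=P(t=1\,|\,y)$.
2. Averaging over the label gives the mixture formula, equation (5) of the source paper:
$$P(t=1\,|\,z_2)=\sum_c a(c)\,P(y=c\,|\,z_2). \tag{5}$$
3. The regression function $P(t=1\,|\,z_2)$ minimizes squared loss among all functions of $z_2$, uniquely up to null sets.

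One then substitutes (2) in (5), applies (3), and counts dimensions. If these facts are granted, that proof is as short on the page as ours. The difference appears when both are written from the hypotheses. Fact 3 is itself proved by expanding a square and conditioning the cross term on $z_2$, and these are the first two operations in (4). Our remaining operation uses (1) in the product form in which it is assumed. So (4) costs one equality more than fact 3 alone, and it replaces all three facts.

**Covariance matrices** The argument of (Foster et al., 2008), as presented and extended in (Lu & Foster, 2012, Lemmas 1–3), whitens the variables and factors their cross-covariance. It then takes a singular value decomposition and discards uncorrelated directions by a projection lemma. It treats more general hidden states, and is formulated for finite-dimensional views with finite second moments. For Theorem 1, equation (4) needs only one scalar cross moment, and none of the matrix steps.

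### 4.2. A Synthetic Example

One might suspect that (4) establishes the mixture formula implicitly. The following example shows that it does not.

Let $y$ be uniform on $\{1,2\}$, and let $s$ be uniform on $\{-1,0,1\}$ and independent of $y$. With $I$ denoting an indicator, set

$$z_1=(y,s^2),\qquad z_2=(y,s),\qquad \mathbf{z}_2=\big(I(y=1),\,I(y=2),\,s\big),$$

and take $t^\ell=I(y=\ell)\,s^2$ for $\ell=1,2$. Conditions (2) and (3) hold, with $\vec\beta_2(c)$ the $c$-th coordinate vector, but (1) fails.

The residual is $t^\ell-a_\ell(y)=I(y=\ell)(s^2-\tfrac23)$. It is orthogonal to all three features, because $\mathbf{E}[s^2-\tfrac23]=\mathbf{E}[s(s^2-\tfrac23)]=0$. Every equality in (4) therefore holds. We obtain $\mathbf{w}_\ell=\tfrac23\vec\beta_2(\ell)$, and with it both conclusions of Theorem 1.

On the other hand, $P(t^\ell=1\,|\,z_2)=I(y=\ell)\,s^2$, whereas the right side of (5) equals $\tfrac23I(y=\ell)$. The Markov property and the mixture formula are both false here, and the regression function is not linear in $\mathbf{z}_2$.

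## 5. Conclusion

We proved the theorem of Ando and Zhang, under its original assumptions, by showing that moving away from one explicit vector in $B_2$ raises the auxiliary loss by exactly the mean square of the change in prediction. This identity gives existence, uniqueness, and membership in $B_2$ together. It also isolates what the theorem needs from the two-view model: once its class mean is subtracted, each auxiliary target is orthogonal to the features.
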